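# Reconstructing a Linear Function in Few Rounds of Threshold Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear function $f:X\subseteq\mathbb{R}^d\to[-1,1]$ is to be learned within uniform error $\varepsilon$ from queries "is $f(x)\le p$?", asked in $r$ batches. For fixed $r$ and $\varepsilon$, the algorithm of Paes Leme and Schneider uses $O(d^{1+1/r})$ queries. We show how far this can be improved. For fixed $r$ and fixed $\varepsilon\le 1/40$, the worst-case randomized query complexity over convex bodies with the origin in their interior is
$$d^{\,1+1/(3^r-1)}$$
up to polylogarithmic factors. We also determine the dependence on $\varepsilon$. An arbitrary compact set $X$ can be handled within the same bound using at most one more round. For such fixed $\varepsilon$, it follows that $(1+o(1))\log_3\log d$ rounds are necessary and sufficient in the worst case for a nearly linear number of queries. Our upper bounds count queries only, and the algorithms are not polynomial-time.

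## 1. Introduction

A seller who posts a price learns one bit: whether the buyer's value is above it. Such experiments are often run in batches, because results take time to arrive. For a single value in $[-1,1]$ and accuracy $\eta$, the effect of batching is easy to describe:

- one batch needs about $1/\eta$ queries;
- $r$ batches need about $r\eta^{-1/r}$ queries;
- unrestricted adaptivity needs about $\log(1/\eta)$ queries.

Paes Leme and Schneider (2020) showed that a linear function on an arbitrary set in $\mathbb{R}^d$ can be recovered from $O(d)$ values, each known to accuracy $\Omega(\varepsilon/d)$. These values can be measured in parallel, which gives $O(rd(d/\varepsilon)^{1/r})$ threshold queries in $r$ rounds. They proved that the fully adaptive version is nearly optimal, and left open a polynomial gap in $d$ for costs such as $1/\eta$. We study this gap for threshold queries with any fixed number of rounds.

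**Query model** The set $X\subset\mathbb{R}^d$ is compact and known. The function $f(x)=\langle v,x\rangle$ is unknown and satisfies $|f|\le1$ on $X$. A query is a pair $(x,p)\in X\times\mathbb{R}$, and its answer says whether $f(x)\le p$. An *$r$-round algorithm* submits $r$ batches of queries. Each batch may depend on random coins and on the answers to earlier batches.

**Learning task** For every such $f$, with probability at least $2/3$, the algorithm must output $\hat f$ with $|f(x)-\hat f(x)|\le\varepsilon$ for all $x\in X$. Here $0<\varepsilon\le1$. The cost is the worst-case total number of queries.

**Main Results and Techniques** For $L\ge1$ consider the recursion
$$\rho_0=\sqrt d,\qquad \rho_i=\min\Big\{\frac{\rho_{i-1}}{L},\Big(\frac{\rho_{i-1}}{L}\Big)^{1/3}\Big\}.\tag{1}$$
Let $L_r=L_r(d,\varepsilon)$ be the value of $L$ for which $\rho_r=\varepsilon$. Then $L_1=\sqrt d/\varepsilon$, and in general
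$$d^{1/(3^r-1)}\le L_r\le\min\big\{d^{1/(3^r-1)}/\varepsilon,\ (\sqrt d/\varepsilon)^{1/r}\big\}.\tag{2}$$
Below, $C$ denotes absolute constants, and $\tilde O$ hides a fixed power of $\ell=\ln(4rd/\varepsilon)$. Our main result is a lower bound.

**Theorem 1** *For all $d,r\ge1$ and $\varepsilon\le1/40$, there is an origin-symmetric convex body $X\subset\mathbb{R}^d$ on which every $r$-round algorithm has cost at least $dL_r/(C\ln(d/\varepsilon))^{3r+6}$.*

The hard function is a sum of $r+1$ random layers, each of which hides the later ones for one round. Gaussian layers would do this, but would violate $|f|\le1$. We draw all but the last layer from finite lists that a batch of queries cannot tell apart from Gaussians, and we cut $X$ down so that the lists are bounded on it.

The lower bound is tight.

**Theorem 2** *If $X$ contains the origin in its interior, there is an $r$-round algorithm of cost $\tilde O(rdL_r)$.*

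The cube root has a short explanation. In suitable coordinates there are $\exp(\tilde O(d/\rho'^2))$ candidates for $f$ at resolution $\rho'$. If $dL$ thresholds are spread over a range $\rho$, about $dL\rho'/\rho$ of them separate two candidates at distance $\rho'$. This number matches the entropy $d/\rho'^2$ when $\rho'=(\rho/L)^{1/3}$.

For a general set, most directions cannot be queried. We construct a random system of measurements inside $X$ that has the same entropy bound, using chaining and a fixed-point argument.

**Theorem 3** *For every compact $X$ there is an $(r+1)$-round algorithm of cost $\tilde O(rdL_r)$. If $r=1$, or if $r\geq2$ and $\varepsilon\le d^{-1/(3^{r-1}-1)}$, then $r$ rounds suffice.*

Thus for fixed $r$ and $\varepsilon\le1/40$, the worst case over all compact sets is determined up to logarithms in the two stated cases, and up to logarithms and one round otherwise. For constant $\varepsilon$ and the sets of Theorem 2, the bounds compare as follows, with logarithms omitted.

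| Rounds | 1 | 2 | 3 | $r$ |
|---|---|---|---|---|
| Paes Leme and Schneider | $d^2$ | $d^{3/2}$ | $d^{4/3}$ | $d^{1+1/r}$ |
| Volumetric spanners | $d^{3/2}$ | $d^{5/4}$ | $d^{7/6}$ | $d^{1+1/(2r)}$ |
| Theorems 1 and 2 | $d^{3/2}$ | $d^{9/8}$ | $d^{27/26}$ | $d^{1+1/(3^r-1)}$ |

### 1.1. Related Work

The best earlier bound that we know for general $X$ comes from the volumetric spanners of Hazan and Karnin (2016). These are $O(d)$ points of $X$ that express every other point with coefficients of Euclidean norm at most one. Measuring them to accuracy $\Omega(\varepsilon/\sqrt d)$ costs $O(rd(\sqrt d/\varepsilon)^{1/r})$. Theorem 1 shows that this is nearly optimal for one round.

One-bit compressed sensing studies recovery in the Euclidean norm, usually from random directions. Cube-root rates for one batch appear in that literature (Oymak and Recht, 2015; Chen and Yuan, 2024). Baraniuk et al. (2017) recenter thresholds between batches to make the error decay exponentially for sparse vectors. Our algorithms use these ideas, along with the classical devices of dithering and minimum-distance estimation over a net. Here the error norm is arbitrary, and in Theorem 3 so is the set of permitted directions. Filmus et al. (2026) study reconstruction in a different model, with approximate linear queries.

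Exponents that decay geometrically with the number of rounds go back to parallel maximum finding (Valiant, 1975). Our lower bound uses random bodies in the manner of Gluskin (1981), and the conversion of mistake bounds into compression schemes (Floyd and Warmuth, 1995). Section 3 uses barycentric spanners (Awerbuch and Kleinberg, 2008) and the determinant potential familiar from linear bandits.

## 2. Warm up: all directions can be queried

**Notation** We may assume that $X$ spans $\mathbb{R}^d$, since $L_r$ increases with $d$. Put $\|v\|_X=\max_{x\in X}|\langle x,v\rangle|$, and let $K$ be the unit ball of this norm. It suffices to approximate $v\in K$ within $\varepsilon$ in this norm. We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $T^+$ for a pseudoinverse. The Gaussian width of a set $Y$ is $w(Y)=\mathbb{E}\sup_{y\in Y}\langle g,y\rangle$.

In (1), $\rho_r$ is continuous and strictly decreasing in $L$, is at least $1$ at $L=1$, and tends to zero. So $L_r$ is well defined. For $L=d^{1/(3^r-1)}$ we get $\rho_i=L^{(3^{r-i}-1)/2}$. This and $\rho_i\le\rho_{i-1}/L$ give (2). Whenever we use the sequence $\rho_i$ below, we take $L=L_r$, so that $\rho_{r-1}=L\varepsilon$.

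We use the following standard facts (Ledoux and Talagrand, 1991).

- The expected seminorm of a centered Gaussian is monotone in its covariance.
- (Sudakov) For $j\ge1$, a set $Y$ has a Euclidean net of radius $Cw(Y)/\sqrt j$ and size at most $e^j$.
- (Dudley) $w(Y)\le C\int_0^\infty\sqrt{\ln N(Y,t)}\,dt$, where $N(Y,t)$ is the covering number at radius $t$.
- (Contraction) If $\zeta$ has independent symmetric coordinates bounded by $\eta/2$, then $\mathbb{E}\|A\zeta\|_X\le\eta\,\mathbb{E}\|Ag\|_X$ for every matrix $A$.

We also use the logarithmic $K$-convexity bound and its best-known consequence (see Pisier, 1989, Chapters 2 and 3).

**Theorem 4 (Pisier; Figiel and Tomczak-Jaegermann; Lewis)**

*(a) If $h:\mathbb{R}^d\to K$ is measurable and $M=\mathbb{E}[h(g)g^\top]$, then $\mathbb{E}\|Mg\|_X\le C\ln(2d)$.*

*(b) After a linear change of coordinates, $\mathbb{E}\|g\|_X\le1$ and $w(K)\le Cd\ln(2d)$.*

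Both of our algorithms choose an $n\times d$ matrix $T$, with $d\le n=\tilde O(d)$, whose rows are positive multiples of points of $X$. They can then ask threshold queries about the coordinates of $y=Tv$.

**Definition 5** *Let $W\ge2n$. Suppose that for each power of two $j\le2n$ we know a set $\mathcal N_j\subset\mathbb{R}^n$ of size at most $e^{2j}$. The vector $y$ is* $W$-compressible *if $\|y\|_\infty\le W$, $\|y\|_1\le W\sqrt d$, and $y$ is within Euclidean distance $W/\sqrt j$ of each $\mathcal N_j$.*

**Lemma 6** *Let $y$ be $W$-compressible, $L\ge1$ and $0<\rho\le\sqrt d$. Suppose we know $\hat y$ with $\|y-\hat y\|_1\le W\rho$. One round of $\tilde O(nL)$ queries suffices for either of the following.*

*(a) Find intervals containing the coordinates of $y$, with total length at most $W\rho/L$.*

*(b) If $\rho\ge L$, find $\hat y'$ with $\|y-\hat y'\|_1\le W(\rho/L)^{1/3}$, with probability at least $1-1/(10r)$.*

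**Proof** Clip $\hat y$ to $[-W,W]^n$. Consider the scales $s=2^tW\rho/n$ for $0\le t\le\lceil\log_2n\rceil+1$. For each coordinate $i$ and scale $s$, query the endpoints of $J_{i,s}=(\hat y_i-s,\hat y_i+s]$. The answers reveal the least scale $s(i)$ with $y_i\in J_{i,s(i)}$. Since $s(i)\le W\rho/n+2|y_i-\hat y_i|$, we have
$$\sum_is(i)\le3W\rho,\qquad s(i)\le5W.\tag{3}$$

For (a), also query the points that divide each $J_{i,s}$ into $\lceil6L\rceil$ equal parts. The total length is bounded by (3).

For (b), let $H=\lceil C'\ell^3L\rceil$, where $C'$ is a large constant. If $\rho\le H$, then (a) with $H$ in place of $L$ gives error at most $W$, which is enough. Otherwise put $\theta=(\rho/H)^{1/3}\ge1$. For each scale $s$, add $Hn$ independent queries to the batch. Each has a uniform coordinate $i$ and a uniform threshold in $J_{i,s}$.

We decode each nonempty set $I=\{i:s(i)=s\}$ separately. This set does not depend on the random queries. Let $j$ be the least power of two that is at least $\max\{1,|I|/\theta^2\}$. The candidates are the vectors of $\mathcal N_j$, restricted to $I$ and clipped to the closures of the intervals $J_{i,s}$. Some candidate is within $\ell_1$ distance $\sqrt{|I|}\,W/\sqrt j\le W\theta$ of $y_I$.

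Among the random queries at scale $s$ with coordinate in $I$, let $D(z)$ count those whose answer disagrees with the candidate $z$. We choose a candidate $\hat z$ minimizing $D$. The variable $D(z)$ is binomial with mean $\mu(z)=H\|z-y_I\|_1/(2s)$. From $\mathbb{E}e^{D}\le e^{2\mu}$ and $\mathbb{E}e^{-D}\le e^{-\mu/2}$ we get
$$\mu(z)/2-(2j+C\ell)\le D(z)\le2\mu(z)+(2j+C\ell)$$
for all candidates and scales, with probability at least $1-1/(10r)$. On this event,
$$\|\hat z-y_I\|_1\le4W\theta+\frac{8s(2j+C\ell)}{H}.$$
Sum over the $O(\ell)$ scales, using (3) and $j\le1+2|I|/\theta^2$. The total error is
$$O\Big(\ell W\theta+\frac{W\rho}{H\theta^2}+\frac{\ell W}{H}\Big)=O(\ell W\theta).$$
This is at most $W(\rho/L)^{1/3}$ when $C'$ is large. ■

Start from $\hat y=0$. In round $i$ use (a) if $\rho_{i-1}\le L$, and (b) otherwise. This gives the following.

**Corollary 7** *Let $y$ be $W$-compressible and $0\le i\le r$. With probability at least $0.9$, using $i$ rounds and $\tilde O(rnL_r)$ queries, we find $\hat y$ with $\|y-\hat y\|_1\le W\rho_i$. If $i\ge1$ and $\rho_i\le1$, we also find intervals containing the coordinates of $y$, with total length at most $W\rho_i$.*

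If an earlier step has failed and the algorithm would exceed its budget, it simply stops.

**Proof of Theorem 2** Use the coordinates of Theorem 4(b), and let $n=16d$. There is an $n\times d$ matrix $T$ of norm at most $2$ with the following property: for every set $G$ of at least $0.999n$ rows, the submatrix $T_G$ has least singular value at least $1/3$.

To see this, recall that each extreme singular value of an $m\times d$ Gaussian matrix exceeds the range $\sqrt m\pm(\sqrt d+t)$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). A Gaussian matrix divided by $\sqrt n$ therefore fails with probability at most $e^{-9n/32}+e^{0.008n-n/32}<1$.

Since the origin is interior to $X$, every row of $T$ can be queried. We have $w(TK)\le2w(K)$, and every $y\in TK$ satisfies $|y|\le2w(TK)$. By Sudakov's inequality, $y=Tv$ is $W$-compressible with $W=Cd\ln(2d)$. After $r-1$ rounds, Corollary 7 gives $\|y-\hat y\|_1\le WL\varepsilon$.

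Put $b=1000WL\varepsilon/n$ and $\eta=\varepsilon/30$. The set $G=\{i:y_i-\hat y_i\in(-b,b]\}$ has at least $0.999n$ elements. For each $i$, take a grid of spacing $\eta$ with an independent uniform shift. In the last round, query $\hat y_i\pm b$ and all grid points within $b+\eta$ of $\hat y_i$. This takes $O(WL)$ queries.

The answers reveal $G$. For $i\in G$ they also reveal the midpoint $\tilde y_i$ of the grid cell containing $y_i$. The errors $\tilde y_i-y_i$ are independent and uniform on $[-\eta/2,\eta/2]$, and $G$ does not depend on the shifts. Hence $\hat v=T_G^+\tilde y_G$ satisfies
$$\mathbb{E}\|\hat v-v\|_X\le\eta\,\mathbb{E}\|T_G^+g\|_X\le3\eta=\varepsilon/10.$$
Markov's inequality completes the proof. ■

## 3. Non-convex sets

The rows of $T$ must now come from $X$. We measure differences between nearby points, and let many differences share one base point so that the base points add little entropy.

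Choose $d$ points of $X$ with largest absolute determinant, and change coordinates so that they are $e_1,\dots,e_d$. Then $X\subseteq[-1,1]^d$ by Cramer's rule, and also $K\subseteq[-1,1]^d$.

**Definition 8 (Design)** *A* group *of size $k\le d$ is a tuple $(c;x_1,\dots,x_k)$ of points of $X$. A* design *is a list of groups. Each group contributes $2k$ rows to $T$: the vectors $\sqrt k\,x_1,\dots,\sqrt k\,x_k$ and $k$ copies of $\sqrt k\,c$.*

*Write $T=T_1+T_2$, where all $2k$ rows of the group in $T_2$ equal $\sqrt k\,c$, and put $U=T_1^\top T_1$. The design is* accurate *if $T$ has rank $d$, has at most $Cd\ln(2d)$ rows, and satisfies $\mathbb{E}\|T^+g\|_X\le C\ln^{3/2}(2d)$.*

The constant in this definition is the one supplied by the next lemma.

**Lemma 9** *For every $d\times d$ matrix $M$ with $\mathbb{E}\|Mg\|_X\le1$, there is an accurate design with $\operatorname{tr}(M^\top UM)\le Cd\ln(2d)$.*

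**Proof** We build the design together with a matrix $B$, and write $|u|_B^2=u^\top B^{-1}u$. Start with the groups $(e_i;e_i)$ and $B=I$. While some $x\in X$ has $|x|_B>1$, add the group $(x;x)$ and add $xx^\top$ to $B$.

Next consider each power of two $k\le d$ in turn. By Sudakov's inequality, $X$ can be partitioned into at most $e^{Ck}$ parts of diameter at most $1/\sqrt k$ in the seminorm $|M^\top x|$. Fix a point $c$ in each part. Call a sequence $x_1,x_2,\dots$ in that part *fresh* if the vectors $u_j=\sqrt k(x_j-c)$ satisfy
$$u_j^\top\Big(B+\sum_{i<j}u_iu_i^\top\Big)^{-1}u_j>1\quad\text{for every }j.$$
While some part has a fresh sequence of length $k$, add the group $(c;x_1,\dots,x_k)$ and add $\sum_ju_ju_j^\top$ to $B$.

Each rank-one update at least doubles $\det B$ and increases the trace by at most $4d^2$. After $S$ updates we have $2^S\le(1+4Sd)^d$, so $S=O(d\ln(2d))$. This bounds the number of rows. Each row $u$ of $T_1$ has $|M^\top u|\le1$, which proves the trace bound.

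It remains to bound $\mathbb{E}\|T^+g\|_X$. At the end of stage $k$, take a maximal fresh sequence in a part. It has length less than $k$, and by maximality every $x$ in the part can be written as
$$\sqrt k(x-c)=B^{1/2}\alpha+\sum_j\beta_ju_j,\qquad|\alpha|^2+|\beta|^2\le1.$$
So in the norm $|\cdot|_B$, the part lies within $1/\sqrt k$ of an affine subspace of dimension less than $k$. This remains true as $B$ grows.

For the final $B$, the set $X$ lies in the unit ball of $|\cdot|_B$. It is therefore covered by $e^{Ck}(1+4\sqrt k)^k$ balls of radius $2/\sqrt k$. At radii $t\le3/\sqrt d$ we use the volume bound $(1+2/t)^d$ instead. Each of these $O(\ln(2d))$ ranges contributes $O(\sqrt{\ln(2d)})$ to Dudley's integral. Hence $\mathbb{E}\|B^{-1/2}g\|_X=O(\ln^{3/2}(2d))$.

Finally, $u_ju_j^\top\preceq2k\,x_jx_j^\top+2k\,cc^\top$, so $B\preceq2T^\top T$. Thus $T^+g$ has covariance $(T^\top T)^{-1}\preceq2B^{-1}$. ■

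Lemma 9 handles one matrix $M$ at a time. A fixed point lets us choose $M$ and the design to fit each other.

**Lemma 10** *There is a random accurate design for which $\bar U=\mathbb{E}U$ satisfies $w(\bar U^{1/2}K)\le Cd\ln^{3/2}(2d)$.*

**Proof** Let $\mathcal U$ be the closed convex hull of the matrices $U$ of accurate designs. It is compact. Let $h(z)$ be a measurable choice of a maximizer of $\langle z,\cdot\rangle$ on $K$. The maximizer is unique for almost every $z$, and $h$ is continuous at such points. For $U\in\mathcal U$ define
$$R(U)=(U+I)^{1/2},\qquad M(U)=\mathbb{E}\big[h(R(U)g)g^\top\big].$$
By dominated convergence, $M(U)$ is continuous in $U$.

Apply Brouwer's theorem to the map sending $U$ to the point of $\mathcal U$ nearest to $U-M(U)M(U)^\top$ in Frobenius norm. Let $\bar U$ be a fixed point, and write $M=M(\bar U)$ and $R=R(\bar U)$. The optimality condition for a nearest point gives
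$$\operatorname{tr}(M^\top\bar UM)\le\operatorname{tr}(M^\top UM)\quad\text{for all }U\in\mathcal U.$$
By Theorem 4(a), Lemma 9 applies to $M/(C\ln(2d))$. The left side is therefore $O(d\ln^3(2d))$. Bessel's inequality gives $\operatorname{tr}(M^\top M)\le\mathbb{E}|h(Rg)|^2\le d$. Consequently
$$w(\bar U^{1/2}K)\le w(RK)=\operatorname{tr}(RM)\le\sqrt{d\,\operatorname{tr}\big(M^\top(\bar U+I)M\big)}=O(d\ln^{3/2}(2d)).$$
By continuity we may replace $\bar U$ by a nearby finite convex combination of matrices of accurate designs. ■

**Proof of Theorem 3** Draw a design from Lemma 10. We claim that, for each fixed $v\in K$, the vector $y=Tv$ is $W$-compressible with probability at least $0.99$, where $W=Cd\ln^2(2d)$.

The two norm bounds follow from $|y_i|\le\sqrt d$. By Sudakov's inequality there are sets $V_j$ of size at most $e^j$, independent of the drawn design, and points $v_j\in V_j$ with
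$$\mathbb{E}|T_1(v-v_j)|^2=|\bar U^{1/2}(v-v_j)|^2\le Cd^2\ln^3(2d)/j.$$
Apply Markov's inequality to each of the $O(\ln(2d))$ values of $j$. With probability at least $0.99$, all of them satisfy $|T_1(v-v_j)|\le W/(2\sqrt j)$.

A group of size $k$ contributes at most $\sqrt k\cdot\sqrt{2k}$ to $w(T_2K)$, so $w(T_2K)\le n$. Thus $T_2K$ has a net of size at most $e^j$ and radius $W/(2\sqrt j)$. Taking $\mathcal N_j$ to be the Minkowski sum of this net and $T_1V_j$ proves the claim.

Suppose now that we know intervals containing the coordinates of $y$, with total length at most $WL\varepsilon$. Then one more round finishes the task. Take independently shifted grids of spacing $\eta=\varepsilon/(C\ln^{3/2}(2d))$, and query all grid points within $\eta$ of the intervals. This costs $\tilde O(dL)$ and reveals every cell midpoint $\tilde y_i$. Accuracy and contraction give $\mathbb{E}\|T^+\tilde y-v\|_X\le\varepsilon/10$.

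Corollary 7 provides such intervals after $r$ rounds, since $\rho_r=\varepsilon\le1$. The total failure probability is at most $0.21$. This proves the first statement.

For $r=1$, the initial intervals $[-\sqrt d,\sqrt d]$ already suffice. Finally, let $r\ge2$ and $\varepsilon\le d^{-1/(3^{r-1}-1)}$. The recursion (1) with parameter $1/\varepsilon$ is at most $1$ after $r-1$ steps, and at most $\varepsilon$ after $r$ steps. Hence $L_r\le1/\varepsilon$ and $\rho_{r-1}=L_r\varepsilon\le1$. Corollary 7 then provides the intervals after $r-1$ rounds. ■

## 4. Lower bounds

We first show that a batch says little about a small Gaussian vector that has been added to a large one, even if the large one is revealed afterwards.

Fix queries $(x_1,p_1),\dots,(x_m,p_m)$ with arbitrary $x_t\in\mathbb{R}^d$, and vectors $u,z\in\mathbb{R}^d$. Process the queries in order, keeping a subspace $F$ that is initially $\{0\}$. At step $t$, predict the answer for $u+z$ by the answer for $u+P_Fz$, where $P_F$ is the orthogonal projection. If the prediction is wrong, replace $F$ by $F+\operatorname{span}(x_t)$. Let $\operatorname{mis}(u,z)$ be the number of mistakes. A mistake is possible only when $x_t\notin F$.

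**Lemma 11** *Let $N\ge1$ be an integer.*

*(a) For fixed $u$, the vectors $u+z$ with $\operatorname{mis}(u,z)\le N$ produce at most $(m+1)^{2N}$ answer sequences.*

*(b) If $g,g'$ are independent standard Gaussians, $u_0$ is fixed and $a,b>0$, then*
$$\Pr\big[\operatorname{mis}(u_0+ag,\,bg')\ge N\big]\le\Big(\frac{mb}{Na}\Big)^N.$$

**Proof** (a) There are at most $(m+1)^N$ choices for the set of mistakes. This set determines all the subspaces, and the last one, $F$, has dimension at most $N$. Each prediction is then a fixed affine threshold function of $P_Fz$. On a space of dimension at most $N$, any $m$ such functions have at most $\sum_{i\le N}\binom mi\le(m+1)^N$ patterns. The predictions and the set of mistakes determine the answers.

(b) Fix the positions of the first $N$ mistakes. We may assume that the corresponding query vectors are linearly independent. Let $q_1,\dots,q_N$ be their Gram–Schmidt orthonormalization. Condition on the components of $g$ and $g'$ along $q_1,\dots,q_{t-1}$. The $t$-th mistake then requires a fixed number to lie between
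$$a\langle q_t,g\rangle\quad\text{and}\quad a\langle q_t,g\rangle+b\langle q_t,g'\rangle.$$
This has probability at most $b\,\mathbb{E}|\langle q_t,g'\rangle|/(a\sqrt{2\pi})=b/(\pi a)$. A union bound over the positions gives $\binom mN(b/(\pi a))^N\le(mb/(Na))^N$. ■

Next we replace Gaussians by finite lists. Let $\mathcal C$ be the class of all sets
$$\{\xi\in\mathbb{R}^d:\operatorname{mis}(u+\alpha\xi,\,z+\beta\xi)\ge N\},$$
as the $m$ queries and $u,z,\alpha,\beta,N$ vary.

**Lemma 12** *Let $\Xi$ be a list of independent standard Gaussian vectors. Then*
$$\mathbb{E}\sup_{E\in\mathcal C}\Big|\Pr_{\xi\in\Xi}[\xi\in E]-\Pr[g\in E]\Big|\le C\sqrt{m^2d^3/|\Xi|}.$$

**Proof** Goldberg and Jerrum (1995) proved that a class with $p$ real parameters, whose membership test uses $t$ arithmetic operations and comparisons, has VC dimension $O(pt)$. Here $p=O(md)$, and $t=O(md^2)$ if we maintain the matrix $P_F$. For a class of VC dimension $V$, the expected uniform deviation is $O(\sqrt{V/|\Xi|})$ (Vershynin, 2018, Section 8.3). ■

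**Proof of Theorem 1** Let $\lambda=\lceil C_0\ln(d/\varepsilon)\rceil$, where $C_0$ is a large constant. Put
$$\Lambda=\lambda^{r+2},\qquad m=\lfloor dL/\Lambda^3\rfloor.$$
We construct $X$ on which $m$ queries do not suffice.

*Small cases.* Let $X$ be the Euclidean unit ball and let $v=te_1$, with $t$ uniform in $[-1,1]$. With its coins fixed, an algorithm of cost $Q$ has at most $(Q+1)^r$ transcripts on these inputs. The output for each transcript is accurate with probability at most $\varepsilon$. So a correct algorithm has $Q\ge1$ and $Q\ge\varepsilon^{-1/r}/3$. By (2), this settles the cases $m=0$ and $d<\Lambda$.

We now assume $m\ge1$ and $d\ge\Lambda$. Then $r$, $\ln d$ and $\ln(m+1)$ are all at most $3\lambda/C_0$.

*Parameters.* Let $\kappa_i=d/\max\{1,\rho_i^2\}$. Then $1=\kappa_0\le\dots\le\kappa_r=d$. In both cases of the minimum in (1),
$$dL\,\rho_{i+1}/\rho_i=\kappa_{i+1}.\tag{4}$$
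Put $\Delta_i=\lambda^{i+1}\lceil\kappa_i/\Lambda\rceil$. These numbers satisfy
$$\Delta_0\geq\lambda,\qquad\Delta_{i+1}\ge\lambda\Delta_i,\qquad\Delta_r\le2d/\lambda,\qquad8\Delta_i\le\Lambda\kappa_i.$$

*The body.* For $0\le i<r$, let $k_i=8\Delta_i$ and draw a list $\Xi_i$ of $\lceil e^{k_i}\rceil$ independent Gaussians. With $B_2^d$ the Euclidean unit ball, define
$$X=\big\{x\in B_2^d:\ |\langle x,\xi\rangle|\le2\sqrt{k_i}\ \text{ for all }i<r\text{ and }\xi\in\Xi_i\big\}.$$
A fixed point of $B_2^d$ is excluded with probability at most $\sum_i4e^{-k_i}\le4re^{-\lambda}$. For $\Xi_i$, the bound in Lemma 12 is at most $e^{-3\Delta_i}$. By Markov's inequality we can fix the lists so that:

1. $\operatorname{vol}(X)\ge\frac12\operatorname{vol}(B_2^d)$;
2. on every set of $\mathcal C$, the uniform measure on $\Xi_i$ is within $e^{-2\Delta_i}$ of the Gaussian measure.

The body $K$ is the polar of $X$. The Blaschke–Santaló inequality $\operatorname{vol}(X)\operatorname{vol}(K)\le\operatorname{vol}(B_2^d)^2$ therefore gives $\operatorname{vol}(K)\le2\operatorname{vol}(B_2^d)$.

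*The function.* Independently, let $\xi_i$ be uniform on $\Xi_i$ for $i<r$, and let $\xi_r$ be a standard Gaussian. Set
$$v=\sum_{i=0}^ra_i\xi_i,\qquad a_i=\frac{\rho_i}{\Lambda\sqrt d}\ \ (i<r),\qquad a_r=\frac{10\varepsilon}{\sqrt d}.$$
For $i<r$ we have $\|a_i\xi_i\|_X\le2a_i\sqrt{k_i}\le2/\sqrt\Lambda$, because $\rho_i^2\kappa_i\le d$. With probability at least $1-e^{-d/2}$ we have $|\xi_r|\le2\sqrt d$, and then $\|v\|_X\le2r/\sqrt\Lambda+20\varepsilon\le1$.

Suppose there is a correct algorithm of cost $m$. Fixing its coins gives a deterministic algorithm that succeeds on this random $v$ with probability greater than $1/2$. Pad each of its batches to $m$ queries.

*Few transcripts are likely.* We construct sets $\mathcal T_i$ of transcripts of the first $i$ rounds with three properties:

- $\mathcal T_i$ depends only on $\xi_0,\dots,\xi_{i-1}$;
- $|\mathcal T_i|\le e^{\Delta_i}$;
- the true transcript lies outside $\mathcal T_i$ with probability at most $i(r+1)e^{-\lambda}$.

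The set $\mathcal T_0$ consists of the empty transcript. Given $\mathcal T_i$ with $i<r$, write
$$u=\sum_{j\le i}a_j\xi_j,\qquad z=\sum_{j>i}a_j\xi_j,\qquad N=2\Delta_{i+1}/\lambda.$$
Each $\tau\in\mathcal T_i$ determines the next batch, and hence a function $\operatorname{mis}_\tau$. Form $\mathcal T_{i+1}$ by extending each $\tau$ with the answers for every vector $u+z'$ such that $\operatorname{mis}_\tau(u,z')\le N$. This set depends only on $\xi_0,\dots,\xi_i$. By Lemma 11(a),
$$\ln|\mathcal T_{i+1}|\le\Delta_i+2N\ln(m+1)\le\Delta_{i+1}.$$

Now condition on $\xi_0,\dots,\xi_{i-1}$ only, and fix $\tau\in\mathcal T_i$. Replace $\xi_i,\dots,\xi_{r-1}$ by Gaussians, one at a time. With the other layers held fixed, the event $\operatorname{mis}_\tau(u,z)\ge N$ is a set of $\mathcal C$ in the layer being replaced. So the replacements change its probability by at most $re^{-2\Delta_i}$ in total.

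After the replacements, Lemma 11(b) applies with $a=a_i$ and
$$b=\Big(\sum_{j>i}a_j^2\Big)^{1/2}\le10r\rho_{i+1}/\sqrt d.$$
By (4) and $N\ge\kappa_{i+1}/\Lambda$,
$$\frac{mb}{Na}\le\frac{10r\kappa_{i+1}}{\Lambda^2N}\le\frac{10r}{\Lambda}\le\frac1e.$$
Since $N\ge2\Delta_i$, the original event has probability at most $(r+1)e^{-2\Delta_i}$. By a union bound, it occurs for some $\tau\in\mathcal T_i$ with probability at most $(r+1)e^{-\lambda}$. If it occurs for none, a true transcript in $\mathcal T_i$ extends to one in $\mathcal T_{i+1}$. This completes the construction.

*The last layer remains unknown.* Condition on $\xi_0,\dots,\xi_{r-1}$, which fixes $\mathcal T_r$. The vectors $v$ for which a given output is accurate lie in a translate of $2\varepsilon K$. So that output is accurate only if $\xi_r$ lies in a fixed translate of $(\sqrt d/5)K$. Using $\operatorname{vol}(B_2^d)\le(2\pi e/d)^{d/2}$, this has probability at most
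$$(2\pi)^{-d/2}(\sqrt d/5)^d\cdot2\operatorname{vol}(B_2^d)\le2(\sqrt e/5)^d\le2e^{-d}.$$
The algorithm therefore succeeds with probability at most $r(r+1)e^{-\lambda}+2e^{\Delta_r-d}<1/2$, a contradiction. ■

**Corollary 13** *Fix $\varepsilon\le1/40$ and let $d\to\infty$. Every compact $X$ has an algorithm of cost $d\,\mathrm{polylog}(d)$ with $\log_3\ln d+O(1)$ rounds. Such a cost for all origin-symmetric convex bodies requires $\log_3\ln d-O(\ln\ln\ln d)$ rounds.*

**Proof** For $r=\lceil\log_3\ln d\rceil$, (2) gives $L_r=O(1)$, and Theorem 3 applies. Conversely, suppose that $r\le\log_3\ln d$ rounds suffice. Theorem 1 and (2) give $(\ln d)/3^r=O(r\ln\ln d)=O((\ln\ln d)^2)$. Taking logarithms proves the claim. ■

## 5. Open Problems

In Theorem 2 the last round may discard a small fraction of the coordinates, because the rows of $T$ are redundant. An arbitrary set need not offer this redundancy, which is why Theorem 3 may take another round.

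**Question 1** *For fixed $r\ge2$ and constant $\varepsilon$, does every compact $X$ admit an $r$-round algorithm of cost $\tilde O(d^{1+1/(3^r-1)})$? In particular, do two rounds and $\tilde O(d^{9/8})$ queries always suffice?*

The algorithm of Paes Leme and Schneider runs in polynomial time given an optimization oracle for $X$. Ours searches over nets of exponential size.

**Question 2** *Can the bound of Theorem 2 be attained in polynomial time with such an oracle?*

The factor $(C\ln(d/\varepsilon))^{3r+6}$ in Theorem 1 is polylogarithmic for fixed $r$, but it leaves a gap when $r$ grows.

**Question 3** *For constant $\varepsilon$, how many rounds are needed to reach $O(d\log d)$ queries on every compact set?*
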